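# The richness of the Lasso model collection in model-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lasso-MLE procedure chooses clustering variables among the supports met along an ℓ₁-regularization path, and calibrates its penalty on the largest of them. We ask where this random collection ends, and what its end does to the calibration. A fixed sparse Gaussian mixture with a known number of components is observed with $p=n^{\beta+o(1)}$ variables, $\beta>1$. The path is proved to jump from about $p(n/p)^{1/q}$ irrelevant variables to more than $n$, where $q\in(0,1)$ is an explicit function of the mixture. The slope heuristics is then analyzed on the models preceding the jump. With a penalty proportional to the dimension, it recovers the relevant variables when $2/(2-q)<\beta<1/(1-q)$. For smaller $\beta$ it keeps about $p(n/p)^{2/q}$ irrelevant variables, although the slope graph is asymptotically straight. A logarithm term in the penalty removes them all. For larger $\beta$ the collection contains no overfitted model on which to calibrate.

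**Key-words:** Variable selection, Gaussian mixture, Regularization path, Random model collection, Slope heuristics.

## 1 Introduction

When $n$ individuals are described by $p\gg n$ variables, their group structure is often carried by a few variables only. In model-based clustering, these variables can be sought by comparing mixture models (Raftery and Dean, 2006) or by putting an ℓ₁-penalty on the component means (Pan and Shen, 2007). The *Lasso-MLE procedure* of Meynet and Maugis-Rabusseau (2012) combines the two ideas. The regularization path supplies a collection of variable subsets, each subset is refitted by maximum likelihood, and one is chosen by a penalized criterion. The penalty is calibrated by the slope heuristics: the log-likelihood of the largest models is regressed on a penalty shape, and the fit is doubled (Baudry *et al.*, 2012). This scheme has since been carried to other models (see for instance Devijver, 2015).

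Two kinds of guarantees are available. The first concerns a single, sufficiently large regularization parameter. Städler *et al.* (2010) treat mixtures of regressions, and Pham *et al.* (2026) obtain sparse convergence rates for Gaussian location mixtures. Such results do not describe the large models of the path, on which the calibration rests. The second concerns the slope heuristics, proved in regression and least squares density estimation for collections fixed in advance (Birgé and Massart, 2007; Arlot and Massart, 2009; Lerasle, 2012). Model-based clustering and high-dimensional problems are among the open directions listed by Arlot (2019, Section 8.3). As for the oracle inequality of Meynet and Maugis-Rabusseau (2012), it is relative to the random collection, whose richness they leave undetermined. They therefore propose two penalty shapes, with and without a logarithm term, and decide between them from the slope graph.

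In this paper, the following question is considered: *how large are the largest models of dimension at most $n$ that the Lasso proposes, and what does the slope heuristics select after reading their slope?* Linear regression suggests that the first half is trivial, since the path is then continuous and generically changes by one variable at a time (Efron *et al.*, 2004). For mixtures, we prove that the path skips a polynomially wide range of dimensions, and we compute the exponent at which this gap begins. That exponent governs the whole procedure. In particular, appending pure noise variables to the data can turn an inconsistent selection into a consistent one. To our knowledge, neither the extent of this path nor the outcome of the slope heuristics on it had been determined.

Section 2 fixes the framework. The path is described in Section 3 and the selected model in Section 4. The scope of the results is discussed in Section 5, and the proofs occupy the appendices.

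## 2 Gaussian mixture models

### 2.1 The true mixture

The observations $Y_1,\dots,Y_n\in\mathbb R^p$ are independent with density
$$s(y)=\sum_{k=1}^K\pi^\star_k\,\Phi(y\mid\mu^\star_k,I),$$
where $\Phi$ denotes the Gaussian density and $K\ge2$. The weights are positive, the means are distinct, and $\sum_k\pi_k^\star\mu_k^\star=0$. The *support* of a mixture is the set of variables $j$ such that $\mu_{kj}\neq0$ for some $k$. The true support is $J^\star=\{1,\dots,r\}$, and the other variables are *irrelevant*. The law of the first $r$ variables is fixed, while
$$n\to\infty,\qquad \ln p/\ln n\to\beta\in(1,\infty).$$

Let $\tau_k^\star(y)=\pi_k^\star\Phi(y\mid\mu_k^\star,I)/s(y)$ be the posterior probability of cluster $k$. The exponents below depend on the mixture only through
$$q=4\max_k\operatorname{Var}[\tau^\star_k(Y_1)].\tag{1}$$
Since $\tau_k^\star$ is nonconstant with values in $(0,1)$, we have $0<q<1$. For well separated clusters, $q$ is close to $4\max_k\pi_k^\star(1-\pi_k^\star)$.

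### 2.2 The model collection

The data are centered, $X_i=Y_i-\bar Y$, and fitted by $s_\theta=\sum_{k=1}^K\pi_k\Phi(\cdot\mid\mu_k,\sigma^2I)$. The number $K$ is known. The parameter $\theta=(\pi,\mu,\sigma)$ is otherwise unrestricted, and null weights are allowed so that the optima exist. Put $\gamma_n(s_\theta)=-n^{-1}\sum_i\ln s_\theta(X_i)$. A *Lasso solution* at level $\lambda>0$ is a minimizer of
$$\gamma_n(s_\theta)+\lambda|\mu|_1,\qquad |\mu|_1=\sum_{k,j}|\mu_{kj}|.\tag{2}$$

A variable subset $J$ defines the model of mixtures with support in $J$, of dimension $D=K(1+|J|)$. Its maximum likelihood estimator is $\hat s_J$, and $\ell(J)=-n\gamma_n(\hat s_J)$. The *Lasso collection* $\mathcal M^L$ consists of the supports with $D\le n$ of all the Lasso solutions. This is the range of the slope graph in Meynet and Maugis-Rabusseau (2012, Section 5.1).

## 3 The Lasso path

**Theorem 1.** *Let $\alpha^\star=\beta-(\beta-1)/q$, so that $\alpha^\star<1$. With probability tending to one, there exists*
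$$\hat\lambda=(1+o(1))\sqrt{\frac{\ln(p/n)}{2n}}$$
*such that the following holds.*

*(i) Every Lasso solution has more than $n$ variables if $\lambda<\hat\lambda$, and at most $n$ if $\lambda>\hat\lambda$.*

*(ii) If $\alpha^\star>0$, every Lasso support with at most $n$ variables contains $J^\star$ or is contained in it. The numbers of irrelevant variables in those containing $J^\star$ are exactly $0,1,\dots,N_{\max}$, where $N_{\max}=n^{\alpha^\star+o(1)}$.*

*(iii) If $\alpha^\star<0$, every Lasso support with at most $n$ variables is contained in $J^\star$. Both $J^\star$ and $\emptyset$ occur.*

Theorem 1 is proved in Appendix C. Note that the bound $D\le n$ is immaterial: any bound inside the gap gives the same collection.

The exponent has a simple origin. An irrelevant variable enters when its empirical covariance with a posterior probability exceeds about $\lambda$. Under the true posterior probabilities, this covariance has variance at most about $q/(4n)$. Under an arbitrary split of the sample into two halves, it has variance $1/(4n)$. Such a split becomes profitable once it activates about $n$ variables, and the true clustering has then activated only about $p(n/p)^{1/q}$. The main difficulty is to exclude intermediate solutions at the transition itself.

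In practice (2) is optimized by the penalized EM algorithm, which may stay near the true mixture below $\hat\lambda$. This case is also covered. Put $\lambda_1=C_1\sqrt{\ln n/n}$. A fixed point of the algorithm is called *regular* if it has at most $\varepsilon_0^2n/\ln n$ variables and, after relabeling, $(\pi,\mu)$ is within Euclidean distance $\varepsilon_0$ of $(\pi^\star,\mu^\star)$. The large constant $C_1$ and the small constant $\varepsilon_0$ are fixed in the appendices.

For $0<\alpha<1$, consider an interval of levels with upper end $\lambda_1$, included, and a possibly random lower end $\underline\lambda$ such that
$$2n\underline\lambda^2/q=(\beta-\alpha+o(1))\ln n.$$
A *collection of order $\alpha$* consists of the supports of the regular fixed points at these levels, together with any proper subsets of $J^\star$.

**Proposition 1.** *With probability tending to one, each level of this interval has a regular fixed point, unique up to relabeling. Their supports contain $J^\star$, and their numbers of irrelevant variables are exactly $0,1,\dots,N_{\max}$, where $N_{\max}=n^{\alpha+o(1)}$.*

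The proof of Theorem 1 shows that $\mathcal M^L$ is a collection of order $\alpha^\star$ when $\alpha^\star>0$.

## 4 Model selection

### 4.1 The slope heuristics on the path

Let $D_{\max}$ be the largest dimension in the collection. For each dimension $D\ge\rho D_{\max}$, the largest value of $\ell$ is retained. The fraction $\rho$ may depend on the data, within a fixed compact subset of $(0,1)$.

These values are regressed by least squares, with an intercept. The regressors are either $D$ alone, with coefficient $\hat\kappa$, or $D$ and $D\ln(p/D)$, with coefficients $\hat\kappa_1$ and $\hat\kappa_2$. The selected subsets $\hat J_{\rm lin}$ and $\hat J_{\log}$ maximize over the collection
$$\ell(J)-2\hat\kappa D\qquad\text{and}\qquad \ell(J)-2\hat\kappa_1D-2\hat\kappa_2D\ln(p/D)$$
respectively. These criteria correspond to the shapes (13) and (12) of Meynet and Maugis-Rabusseau (2012).

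**Theorem 2.** *Consider a collection of order $\alpha\in(0,1)$ and fix $\delta>0$. The following holds with probability tending to one.*

*(i) There is a constant $c^\star$ such that, uniformly over the models of the collection with $N\ge n^\delta$ irrelevant variables,*
$$\ell(J)-\ell(J^\star)=N\Big[\ln\frac pN-\frac12\ln\ln\frac pN+c^\star+o(1)\Big].\tag{3}$$
*Moreover $\hat\kappa\sim K^{-1}\ln(p/D_{\max})$, $\hat\kappa_1=o(\ln n)$ and $\hat\kappa_2\to1/K$.*

*(ii) If $2\alpha<\beta$, then $\hat J_{\rm lin}=J^\star$. If $2\alpha>\beta$, then $\hat J_{\rm lin}$ consists of $J^\star$ and $n^{2\alpha-\beta+o(1)}$ irrelevant variables.*

*(iii) In all cases, $\hat J_{\log}=J^\star$.*

The proof is in Appendix D. Thus the linear shape keeps about $D_{\max}^2/p$ irrelevant variables, and its validity depends on the position of $D_{\max}$ relative to $\sqrt p$. In the Gaussian sequence model, it is classical that a chain of models ordered by the data overfits as much as the complete collection (see Birgé and Massart, 2007). Here the estimated slope absorbs part of the missing logarithm, and (ii) says when this part is enough.

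Note that the slope graph does not separate the two cases to first order. By (3), $\ell(J)-\ell(J^\star)=(1+o(1))\hat\kappa D$ throughout the regression window, whatever $\alpha$. The formula for $\hat\kappa$ also shows that the slope is not a universal constant. The simulations of Meynet and Maugis-Rabusseau (2012) likewise found it to vary with $p$.

### 4.2 The three regimes of the Lasso-MLE procedure

Taking $\alpha=\alpha^\star$ gives Table 1.

| Regime | Irrelevant variables in the largest model | Linear shape | Logarithmic shape |
|---|---|---|---|
| $1<\beta<\frac2{2-q}$ | $p(n/p)^{1/q}$ | $J^\star$ and $p(n/p)^{2/q}$ irrelevant variables | $J^\star$ |
| $\frac2{2-q}<\beta<\frac1{1-q}$ | $p(n/p)^{1/q}$ | $J^\star$ | $J^\star$ |
| $\beta>\frac1{1-q}$ | none | no overfitted model to calibrate on | no overfitted model to calibrate on |

Table 1: Behavior of the Lasso-MLE procedure with probability tending to one. Counts are given up to factors $n^{o(1)}$.

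In the last regime the slope graph displays only bias, and the procedure can miss every relevant variable. Indeed, for $r=1$ the collection is $\{\emptyset,J^\star\}$. The only available slope is that of the segment joining its two points, and doubling it selects $\emptyset$. Hence the middle range cannot be extended in general at either end.

## 5 Discussion

Two practical conclusions are suggested. First, the logarithm term should be kept even when the slope graph looks straight. Second, solving (2) exactly can deprive the calibration of the models it needs. In the last regime of Table 1, the regular fixed points below $\hat\lambda$ still provide collections of every order $\alpha<1$, and Theorem 2 applies to them. It is not proved here that a given initialization of EM reaches these points.

The mixture is fixed, hence far above the detection limits of Verzelen and Arias-Castro (2017), so the failures come from the procedure itself. The gap of Theorem 1 persists on any grid of regularization parameters, whereas Theorem 2 is stated for the whole path. The boundary values of $\beta$ and the joint selection of $K$ are not treated.

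## A Preliminary bounds

All statements hold on events of probability tending to one. On these events, the $O$ and $o$ terms are deterministic and uniform. The positive constants $c,C$ may change from line to line. They depend on the mixture, on $\beta$ and on the constants fixed in each statement. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and we put
$$L=\ln(p/n),\qquad \sigma_0^2=\frac1{np}\sum_i|X_i|^2,\qquad\vartheta=(\pi,\mu).$$

Gaussian and chi-square tail bounds give
$$\max_{i,j}|Y_{ij}|\le C\sqrt{\ln n},\qquad|\bar Y|_\infty\le C\sqrt{\ln n/n},\qquad|\sigma_0^2-1|\le C/n.\tag{4}$$
The norm of a standard Gaussian $a\times b$ matrix exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). By union bounds, the submatrices with columns in $A$ and rows in $E$ all satisfy
$$\|X_A\|\le\|Y_A\|\le C\sqrt n+\sqrt{|A|}+\sqrt{2|A|\ln(ep/|A|)},\tag{5}$$
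$$\|Y_{E,A}\|^2\le C\{|E|\ln(en/|E|)+|A|\ln n\}.\tag{6}$$

### A.1 Fixed points of the EM algorithm

Write $-\gamma_n(s_\theta)=h(\sigma)+G_\sigma(\vartheta)$. Up to a constant, $h(\sigma)=-p\ln\sigma-p\sigma_0^2/(2\sigma^2)$, which is maximal at $\sigma_0$, and
$$G_\sigma(\vartheta)=\frac1n\sum_i\ln\sum_ke^{a_{ik}},\qquad a_{ik}=\ln\pi_k+\frac{\langle\mu_k,X_i\rangle-|\mu_k|^2/2}{\sigma^2}.$$
The variational form of EM (Hathaway, 1986) is used repeatedly. For probability vectors $t,w$, and with $w'_k\propto w_ke^{x_k}$,
$$\ln\sum_kw_ke^{x_k}=\sum_kt_kx_k-\mathrm{KL}(t,w)+\mathrm{KL}(t,w').\tag{7}$$

A *soft partition* $\tau$ is a family of $n$ probability vectors $\tau_i\in\mathbb R^K$. With $0/0=0$, define
$$w_k=\frac1n\sum_i\tau_{ik},\qquad b_k=\frac1n\sum_i\tau_{ik}X_i,\qquad\nu_k=\frac{b_k}{w_k},$$
$$H=\frac1n\sum_i\mathrm{KL}(\tau_i,w),\qquad f_j=\frac12\sum_k\frac{b_{kj}^2}{w_k},\qquad F(\tau,A)=\sum_{j\in A}f_j-H.$$
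Then $0\le H\le\ln K$ and $\sum_kb_k=0$. Let $\nu_{k,A}$ be $\nu_k$ with its coordinates outside $A$ set to zero. Since $\sum_i\tau_{ik}^2\le nw_k$,
$$w_k|\nu_{k,A}|^2\le\|X_A\|^2/n.\tag{8}$$

A parameter $\theta$ with posterior probabilities $\tau$ is a *fixed point* at level $\lambda\geq0$ if, with $\lambda'=\lambda\sigma^2$,
$$\pi=w,\qquad w_k\mu_{kj}=\operatorname{sign}(b_{kj})(|b_{kj}|-\lambda')_+,\qquad p\sigma^2=\frac1n\sum_{i,k}\tau_{ik}|X_i-\mu_k|^2,$$
and $\mu_k=0$ when $w_k=0$. For a *restricted* fixed point, the middle equation is required only on the support $J$. By (7), Lasso solutions are fixed points, and optimizers over a given variable subset are restricted fixed points.

For a restricted fixed point, $0\le p(\sigma_0^2-\sigma^2)\le2\sum_{j\in J}f_j$. Hence (5) and (8) give
$$0\le\sigma_0^2-\sigma^2\le K\|X_J\|^2/(np)\le C/n.\tag{9}$$
From now on, $\sigma$ always satisfies $|\sigma^2-1|\le C/n$. Put $u_j=\sum_k|\mu_{kj}|$ and $e_j=\frac12\sum_kw_k\mu_{kj}^2\le u_j^2$. By (7),
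$$G_\sigma(\vartheta)-\lambda|\mu|_1=\sigma^{-2}\sum_je_j-H.\tag{10}$$

The gain from removing the shrinkage of a variable is bounded below by
$$f_j\ge e_j+\lambda'u_j+2\lambda'^2\qquad(j\in J).\tag{11}$$
Indeed, with $y_k=|b_{kj}|\wedge\lambda'$, we have $f_j=e_j+\lambda'u_j+\frac12\sum_ky_k^2/w_k$. One of the $|b_{kj}|$ exceeds $\lambda'$ and $\sum_kb_{kj}=0$, so $\sum_ky_k\ge2\lambda'$. The Cauchy–Schwarz inequality then gives $\sum_ky_k^2/w_k\ge4\lambda'^2$.

### A.2 A uniform bound over soft partitions

Let $G^\star=\mathrm{KL}(s,\Phi(\cdot\mid0,I))$. By the law of large numbers, $G_\sigma(\vartheta^\star)=G^\star+o(1)$.

**Lemma 1.** *(a) For all $\tau$ and all $|A|\le n$,*
$$F(\tau,A)\le G^\star+\frac{|A|}n(L+C\ln\ln n)+o(1).$$
*(b) If $|A|=o(n/\ln n)$ and $F(\tau,A)\ge G^\star-o(1)$, then after relabeling*
$$|(w,\nu_A)-\vartheta^\star|=o(1),\qquad\frac1n\sum_i|\tau_i-\tau^\star(X_i)|^2=o(1).$$
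*In particular $F(\tau,A)\le G^\star-c$ whenever $A\subsetneq J^\star$.*

*Proof.* Let $m=|A|$ and take weights $\pi'_k\propto\lfloor nw_k\rfloor+1$, so that $w_k/(1+K/n)\le\pi_k'\le w_k+1/n$. By (4), (5) and (8), $\sqrt{\pi'_k}\,\nu_{k,A}$ lies in the ball of radius $C\sqrt{\ln n}$ of $\mathbb R^A$. Let $\sqrt{\pi_k'}\,\mu'_k$ be its nearest point in a fixed minimal $(1/\ln n)$-net of this ball. Let $s'$ be the mixture with parameter $(\pi',\mu',1)$. For a given $m$, there are at most $e^{x_m}/n^2$ possible mixtures $s'$, where
$$x_m=m\ln(ep/m)+Cm\ln\ln n+C\ln n.$$

Let $\tau'_i$ be the posterior probabilities of $Y_i$ under $s'$, and put $R=n^{-1}\sum_i\mathrm{KL}(\tau_i,\tau_i')$. By (7),
$$\frac1n\sum_i\ln\frac{s'(Y_i)}{\Phi(Y_i\mid0,I)}=F(\tau,A)+R-\mathrm{KL}(w,\pi')-\frac12\sum_kw_k|\mu_k'-\nu_{k,A}|^2+\Big\langle\sum_kw_k\mu'_k,\bar Y\Big\rangle.$$
The last three terms are $o(1)$. For the last one, $\sum_kw_k\nu_{k,A}=0$ gives $|\sum_kw_k\mu_k'|\le C/\ln n$, while $|\bar Y_A|\le C\sqrt{\ln n}$.

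Put $d_H^2(s,s')=\int(\sqrt s-\sqrt{s'})^2$. As in Barron and Cover (1991), Markov's inequality is applied to the likelihood ratio and to its square root. For fixed $s'$, the sum $\sum_i\ln(s'/s)(Y_i)$ exceeds each of $x$ and $2x-nd_H^2(s,s')$ with probability at most $e^{-x}$. A union bound yields
$$F(\tau,A)+R\le G^\star+\min\{x_m/n,\ 2x_m/n-d_H^2(s,s')\}+o(1).$$
This proves (a), since $(m/n)\ln(en/m)\le C(m/n)\ln\ln n+o(1)$.

In case (b), it follows that $R\to0$ and $d_H(s,s')\to0$. A rotation of the irrelevant coordinates leaves $s$ unchanged and places all the $\mu_k'$ in $\mathbb R^{r+K}$. By characteristic functions, the mixing measure of $s'$ converges weakly to that of $s$. The former has at most $K$ atoms and the latter exactly $K$, so $(\pi',\mu')\to\vartheta^\star$ after relabeling. This gives the first claim. The second follows from Pinsker's inequality and (5), because posterior probabilities are Lipschitz functions of the exponents. □

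A restricted fixed point at a level $\lambda\le\lambda_1$ is called *competitive* if its criterion (2) is at most that of $(\vartheta^\star,\sigma)$. By (10), it satisfies $\sum_je_j-H\ge G^\star-o(1)$. Hence (11) gives, for every $A\subset J$,
$$F(\tau,A)\ge G^\star-o(1)-\sum_{j\notin A}e_j+\lambda'\sum_{j\in A}u_j+2\lambda'^2|A|.\tag{12}$$
Take $A=J$ in Lemma 1(b) and use $|\mu_{kj}-\nu_{kj}|\le\lambda'/w_k$ on $J$. For a competitive point, after relabeling,
$$|J|=o(n/\ln n)\ \Longrightarrow\ |\vartheta-\vartheta^\star|=o(1).\tag{13}$$

### A.3 The scores of the irrelevant variables

Let $\Gamma=\mathbb E[\tau^\star(Y_1)\tau^\star(Y_1)^\top]$ and $V=\Gamma-\pi^\star\pi^{\star\top}$. The functions $\tau_k^\star$ are linearly independent, so $\Gamma$ is invertible and the kernel of $V$ is spanned by $\mathbf 1=(1,\dots,1)$.

Given the relevant columns, the vectors $S_j=n^{-1}\sum_i\tau^\star(X_i)X_{ij}$, $j>r$, are independent with law $\mathcal N(0,V_n/n)$. Here $V_n=V+O(n^{-1/3})$ and $V_n\mathbf 1=0$. Let $g=\nabla G_\sigma(\vartheta^\star)$, the weights varying in the simplex. Its block $g_j$ corresponding to $\mu_{\cdot j}$ equals $S_j+O(\ln n/n)$. Therefore there are independent $W_j\sim\mathcal N(0,V)$ such that
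$$|\sqrt nS_j-W_j|+|\sqrt ng_j-W_j|\le n^{-1/4}\qquad(j>r).\tag{14}$$
All the coordinates of $g$, including the relevant ones, are $O(\sqrt{\ln n/n})$. Define $\eta=1/\ln^2n$ and
$$T_j=\frac2q|W_j|_\infty^2,\qquad Q_j=\frac12W_j^\top\Gamma^{-1}W_j,\qquad B_t=\{j>r:T_j>t\},\qquad M(t)=|B_t|.$$

**Lemma 2.** *(a) For all $t\ge0$ and all nonempty sets $B$ of irrelevant variables,*
$$M(t)\le pe^{-t}\ln^2n,\qquad\sum_{j\in B}Q_j\le|B|\{\ln(p/|B|)+C\ln\ln n\}.$$
*(b) Fix $\delta>0$. For a constant $c_V>0$, uniformly in $\delta\ln n\le t\le(\beta-\delta)\ln n$,*
$$M(t)\sim c_V\,p\,t^{-1/2}e^{-t},\qquad M(t-\eta)-M(t+\eta)\le C\eta M(t),$$
$$\sum_{j\in B_t}Q_j=M(t)\{t+K/2+o(1)\}.$$

*Proof.* Drop the index $j$. Since $\Gamma\mathbf 1=\pi^\star$, the vector $\Gamma^{-1/2}W$ is standard Gaussian on a hyperplane. So for each $k$, $2Q$ is the sum of $W_k^2/V_{kk}$ and an independent $\chi^2_{K-2}$ variable.

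The event $\{T>t\}$ is the union of the events $\{2W_k^2/q>t\}$, which coincide if $K=2$. If $K\ge3$, no two coordinates of $W$ are proportional, so the pairwise intersections have probability $O(e^{-(1+c)t})$. The same bound holds for the events with $V_{kk}<q/4$. The Gaussian tail expansion then gives, as $t\to\infty$,
$$\psi(t):=\mathbb P(T>t)\sim c_Vt^{-1/2}e^{-t},\qquad\mathbb E[Q-t\mid T>t]\to K/2.$$
For $x\le1$, it also gives $\mathbb P(|T-t|\le x)\le Cx\psi(t)$ and $\mathbb E[Q\mathbb 1_{|T-t|\le x}]\le Cxt\psi(t)$.

For (a), apply Markov's inequality at the integers $t\le C\ln n$. This gives the bound on $M(t)$, and shows that at most $pe^{-t}(\ln n)^C$ of the $Q_j$ exceed $t$. The $i$-th largest $Q_j$ is thus at most $\ln(p/i)+C\ln\ln n$, and it remains to sum over $i\le|B|$.

For (b), apply Chebyshev's inequality on a grid of step $n^{-c}$, with $c$ small, and use monotonicity in $t$. Both $M(t)$ and $\sum_{j\in B_t}Q_j$ then equal their expectations up to a factor $1+O(n^{-c})$. □

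## B Regular fixed points

The Fisher information of $\vartheta$ at $\vartheta^\star$ is block diagonal, $\mathcal I=\operatorname{diag}(\mathcal I^\star,\Gamma,\dots,\Gamma)$, with one block $\Gamma$ per irrelevant variable. The block $\mathcal I^\star$ is invertible because the functions $\Phi(y\mid\mu_k^\star,I)$ and $y_j\Phi(y\mid\mu^\star_k,I)$ are linearly independent. A subscript $A$ denotes the restriction to the weights and to the variables of $A$.

**Lemma 3.** *Let $\varepsilon$ be smaller than a suitable constant. If $A\supset J^\star$, $|A|\le\varepsilon^2n/\ln n$, $\vartheta$ has support in $A$ and $|\vartheta-\vartheta^\star|\le\varepsilon$, then*
$$\|\nabla_A^2G_\sigma(\vartheta)+\mathcal I_A\|\le C\sqrt\varepsilon.$$

*Proof.* Denote derivatives in a unit direction by dots. The second derivative of $G_\sigma$ is the average over $i$ of
$$\sum_{k,l}(\tau_{ik}\mathbb 1_{k=l}-\tau_{ik}\tau_{il})\dot a_{ik}\dot a_{il}+\sum_k\tau_{ik}\ddot a_{ik},$$
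where $\dot a_{ik}$ is affine in the observation and $\ddot a_{ik}$ is bounded.

First evaluate this at $(\vartheta^\star,1)$ with $Y_i$ in place of $X_i$. The terms are then independent and uniformly subexponential, with mean given by $-\mathcal I_A$. Bernstein's inequality, a $1/4$-net of directions and a union bound over $A$ give an error at most $C\sqrt{|A|\ln n/n}\le C\varepsilon$.

By (4) and (5), passing to $(\vartheta,\sigma)$ and $X_i$ changes $\dot a$, $\ddot a$ and $\tau$ by $O(\varepsilon)$ in empirical quadratic mean. The first two changes contribute $O(\varepsilon)$. The change in $\tau_i$ is at most $\sqrt\varepsilon$ outside a set of at most $C\varepsilon n$ observations. By (6), this set contributes at most $C\varepsilon\ln(1/\varepsilon)$, and the other observations contribute at most $C\sqrt\varepsilon$. □

The constant $\varepsilon_0$ is chosen so that Lemma 3 with $\varepsilon=2\varepsilon_0$ gives uniform strong concavity, and so that regular supports contain $J^\star$. Put $t=2n\lambda^2/q$. For $\delta\in(0,1)$, let $\Lambda_\delta$ be the set of levels $\lambda\le\lambda_1$ such that $t\ge(\beta-1+\delta)\ln n$.

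**Lemma 4.** *Every $\lambda\in\Lambda_\delta$ has a regular fixed point. The set $B$ of irrelevant variables of any such point satisfies*
$$|B\,\triangle\,B_t|\le M(t-\eta)-M(t+\eta)+n^{-c}\{1+M(t-\eta)\}.\tag{15}$$
*In particular $|B|\le3M(t-\eta)$.*

*Proof.* Put $\Delta=\vartheta-\vartheta^\star$ and $\bar M=1+M(t-\eta)\le n^{1-\delta/2}$. At a fixed point, the gradient of $G_\sigma$ vanishes along the simplex, and its coordinate $(k,j)$ belongs to $\lambda\,\partial|\mu_{kj}|$. Strong concavity gives
$$c|\Delta|^2\le\langle g-\nabla G_\sigma(\vartheta),\Delta\rangle\le C\lambda|\Delta|+\sum_{j\in B}(|g_j|_\infty-\lambda)_+u_j.$$
By (14), at most $\bar M$ terms of the sum are nonzero, and $|g_j|\le C\lambda$. Hence $|\Delta|^2\le C\lambda^2\bar M$.

For $j>r$, put $z_j=\nabla_jG_\sigma(\vartheta)-g_j+\Gamma\mu_{\cdot j}$. If $j\notin B$, then $|g_j+z_j|_\infty\le\lambda$. If $j\in B$, then $\langle g_j+z_j,\mu_{\cdot j}\rangle\ge\lambda u_j$, so $|g_j+z_j|_\infty\ge\lambda$. Every $j\in B\triangle B_t$ therefore satisfies
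$$t-\eta<T_j\le t+\eta\qquad\text{or}\qquad|z_j|\ge c\eta/\sqrt{n\ln n}.$$

Whenever Lemma 3 applies to $A=J\cup B_t$ with some $\varepsilon$, it gives $\sum_{j\in A\setminus J^\star}|z_j|^2\le C\varepsilon|\Delta|^2$. The second alternative then concerns at most $C\varepsilon\bar M\ln^6n$ variables of $A$. With $\varepsilon=2\varepsilon_0$, this shows that $|A|\le C\bar M\ln^6n$. So Lemma 3 also applies with $\varepsilon=n^{-c}$, and (15) follows.

For existence, minimize (2) under the constraint $|J|\le n^{1-\delta/4}$. The minimizer is competitive, hence close to $\vartheta^\star$ by (13). The bound $|J|\le C\bar M\ln^6n$ used only the fixed point equations on $J$, so it holds here. Any further variable can thus be freed without violating the constraint, and the minimizer is a fixed point. □

**Lemma 5.** *On $\Lambda_\delta$, the regular fixed point is unique up to relabeling. Along any interval of levels, its support sizes form an interval of integers.*

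*Proof.* We have $h''\le-cp$. On the domain of Lemma 3, the first and second derivatives of $G_\sigma$ involving $\sigma$ are $O(1)$ by (5). So $h+G$ is strongly concave there in $(\vartheta,\sigma)$. Two regular fixed points at levels $\lambda$ and $\tilde\lambda$ then satisfy
$$c|\theta-\tilde\theta|^2\le|\lambda-\tilde\lambda|\,|\mu-\tilde\mu|_1.$$
This gives uniqueness and Lipschitz dependence on $\lambda$.

Call $j>r$ *critical* if it is outside the support and $|\nabla_jG_\sigma|_\infty=\lambda$. We claim that, apart from a null event, no level has two critical variables. Fix $n$ and $j\ne j'$. Condition on the other columns and on the norms of the centered columns $j$ and $j'$. These two columns are then independent and uniform on spheres, and the problem with $\mu_{\cdot j}=\mu_{\cdot j'}=0$ is deterministic.

By the argument above, we may assume that the regular fixed points of this reduced problem form a Lipschitz graph over a subset of $\Lambda_\delta$. Cover it by $O(1/x)$ balls of radius $x$ centered on it, the constants now depending on $n$. At a given center, $\nabla_jG_\sigma$ is linear in column $j$. As $\lambda$ is bounded away from zero, one of its coordinates is within $O(x)$ of $\pm\lambda$ with probability $O(x)$. The same holds independently for $j'$. The total probability is $O(x)$, and letting $x\to0$ proves the claim.

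By continuity, the support size takes at most two consecutive values near each level. Since an interval is connected, no integer is skipped. □

*Proof of Proposition 1.* Apply Lemmas 4 and 5 with $\delta=(1-\alpha)/2$. Take $C_1$ such that $2C_1^2/q>\beta$. Then $M(t-\eta)=0$ at $\lambda_1$ by Lemma 2(a), so the support there is $J^\star$. On the whole interval, $|B|\le3M(t-\eta)\le n^{\alpha+o(1)}$. Near the lower end, (15) and Lemma 2(b) give $|B|\sim M(t)=n^{\alpha+o(1)}$. □

## C Proof of Theorem 1

Define $\lambda_0$ by $2n\lambda_0^2=L-4\ln\ln n$.

**Step 1. For $\lambda\le\lambda_0$, every solution has more than $n$ variables.**

Let $\tau$ be a fixed split of the sample into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The $b_{1j}$, $j>r$, are independent with law $\mathcal N(0,w_1w_2/n)$. Each exceeds $\lambda_0+(n\ln n)^{-1/2}$ with probability at least $ce^{-2n\lambda_0^2}/\sqrt{\ln n}$, so at least $cn(\ln n)^{7/2}$ of them do.

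Take $\pi=w$, $\sigma=\sigma_0$ and the soft-thresholded means. By (7), the opposite of (2) is at least $h(\sigma_0)+c(\ln n)^{5/2}-\ln2$ at this point. For a solution with $|J|\le n$, it is at most $h(\sigma_0)+C\ln n$ by (5), (8) and (10). No such solution exists.

**Step 2. For $\lambda\ge(\sqrt{2L}+C)/(2\sqrt n)$, every solution has at most $n$ variables.**

If $|J|>n$, some $k$ satisfies $|b_{kj}|>\lambda'$ on a set $A$ of size $\lceil n/K\rceil$. Since $b_k=n^{-1}\sum_i(\tau_{ik}-\frac12)X_i$, we get $\lambda'\sqrt{|A|}\le\|X_A\|/(2\sqrt n)$. The claim follows from (5).

**Step 3. For $\lambda_0\le\lambda\le\lambda_1$, every solution with $|J|\le n$ is regular.**

The solution is competitive, and $2n\lambda'^2\ge L-5\ln\ln n$. When (12) is compared with Lemma 1(a), the terms $|A|L/n$ cancel. Thus for all $A\subset J$,
$$\lambda'\sum_{j\in A}u_j\le\sum_{j\notin A}e_j+C\frac{|A|}n\ln\ln n+o(1).\tag{16}$$
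The choice $A=J$ gives $\lambda'|\mu|_1\le C\ln\ln n$.

Let $A_m$ consist of the $m$ variables of $J$ with the largest $u_j$, or of all $J$ if $m\geq|J|$. Then $\sum_{j\notin A_m}e_j\le|\mu|_1^2/m$, which is $o(1)$ for $m=\lceil n/\sqrt{\ln n}\rceil$. For this $m$, (16) shows that $U=\sum_{j\in A_m}u_j$ is $o(\sqrt{n/\ln n})$. So there is $m'=o(n/\ln n)$ such that $U^2/m'\to0$, and then
$$\sum_{j\notin A_{m'}}e_j=o(1).\tag{17}$$
By (12) and Lemma 1(b), $n^{-1}\sum_i|\tau_i-\tau^\star(X_i)|^2=o(1)$ after relabeling.

Choose $\xi\in(0,1)$ with $(1-\xi)^2>q$. By (14) and Lemma 2(a), at most $n^{1-c}$ irrelevant variables satisfy $|S_j|_\infty>(1-\xi)\lambda'$. The other irrelevant variables of $J$ satisfy $|b_{\cdot j}-S_j|\ge\xi\lambda'$. For any set $A$ of at most $n/\ln n$ of them, (5) gives
$$|A|\xi^2\lambda'^2\le\frac{\|X_A\|^2}{n^2}\sum_i|\tau_i-\tau^\star(X_i)|^2=o(1).$$
Hence $|J|=o(n/\ln n)$, and the solution is regular by (13).

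This solution also satisfies $|\mu|_1\le\sqrt{K|J|}\,|\mu|=o(\sqrt{n/\ln n})$. The ℓ₁-norm of a minimizer is nonincreasing in $\lambda$, so every solution at a larger level satisfies (17) for some $m'=o(n/\ln n)$. The assumption $|J|\le n$ was not used after (17). Therefore all the solutions at levels in $(\lambda,\lambda_1]$ are regular too.

**Step 4. For $\lambda\ge\lambda_1$, every support is contained in $J^\star$.**

Suppose that $B=J\setminus J^\star$ is nonempty. Let $\tau^0$ be the posterior probabilities obtained by setting the means to zero on $B$, and put $R=n^{-1}\sum_i\mathrm{KL}(\tau_i,\tau_i^0)$. This change cannot decrease (2). Since $e_j\le f_j\le C$, (7) gives
$$R\le\sigma^{-2}\sum_{j\in B}e_j\le\sum_{j\in B}e_j+C|B|/n.$$
Using (7) again, then $\sum_kw_k\nu_k=0$ and (11),
$$Z:=\sum_i\ln\sum_k\tau^0_{ik}\,e^{\langle\nu_{k,B},Y_i\rangle-|\nu_{k,B}|^2/2}\ge n\Big(\sum_{j\in B}f_j-R\Big)\ge|B|(2n\lambda'^2-C).$$

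Now $\tau^0_{ik}\propto\exp(d_k+\langle v_k,X_i\rangle)$, where $v_k$ is supported in $J^\star$ and $\max_kd_k=0$. The entries of $v$ and $\nu$ are $O(\sqrt{\ln n})$. For fixed $(d,v,\nu_B)$, the variable $e^Z$ has mean one given the relevant columns.

Truncating the $d_k$ at $-p^3$ and rounding all entries to multiples of $p^{-3}$ changes $Z$ by at most one. This leaves at most $p^{Cm}$ possibilities with $|B|=m$. By Markov's inequality and a union bound, $Z\le C|B|\ln n$, where $C$ does not depend on $C_1$. This is a contradiction for $C_1$ large.

**Step 5. Conclusion.**

Let $\hat\lambda$ be the infimum of the levels having a solution with at most $n$ variables. Steps 1 and 2 give its asymptotic value, so that
$$2n\hat\lambda^2/q=(1+o(1))L/q=(\beta-\alpha^\star+o(1))\ln n.$$
Steps 3 and 4 give (i). Since $\alpha^\star<1$, the interval $[\hat\lambda,\lambda_1]$ lies in some $\Lambda_\delta$. The supports with at most $n$ variables are thus those of the regular fixed points on $(\hat\lambda,\lambda_1]$, possibly also at $\hat\lambda$, and some subsets of $J^\star$.

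If $\alpha^\star>0$, they form a collection of order $\alpha^\star$, and Proposition 1 gives (ii). If $\alpha^\star<0$, then $M(t-\eta)=0$ for $\lambda\ge\hat\lambda$, so the regular supports equal $J^\star$ by Lemma 4. Finally the $b_{kj}$ are bounded, so the support is empty for large $\lambda$. □

## D Proof of Theorem 2

**Lemma 6.** *Fix $\delta>0$. Uniformly over $J\supset J^\star$ with $|J|\le n^{1-\delta}$,*
$$\ell(J)-\ell(J^\star)=\sum_{j\in J\setminus J^\star}Q_j+O(n^{-c}|J|).$$
*If $J\subsetneq J^\star$, then $\ell(J)\le\ell(J^\star)-cn$.*

*Proof.* For $J\supset J^\star$, the maximum likelihood estimator is competitive at level zero, hence consistent by (13). By (5) and (9), its variance is $\sigma_0^2+O(1/p)$. Since $h$ is maximal at $\sigma_0$ and $\partial_\sigma G_\sigma=O(1)$,
$$\ell(J)=nh(\sigma_0)+n\max G_{\sigma_0}(\vartheta)+O(n/p),$$
where the maximum is over the $\vartheta$ supported in $J$ within distance $\varepsilon_0$ of $\vartheta^\star$.

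By strong concavity, this maximum is attained within $C|g_J|\le n^{-c}$ of $\vartheta^\star$. Lemma 3 then shows that it equals
$$G_{\sigma_0}(\vartheta^\star)+\tfrac12\,g_J^\top\mathcal I_J^{-1}g_J\,(1+O(n^{-c})).$$
The block structure of $\mathcal I$ and (14) give the first claim. The second follows from (10) and the last statement of Lemma 1. □

**Step 1. The slope graph.**

Consider a model with a set $B$ of $N\ge n^\delta$ irrelevant variables. By Lemmas 4 and 2(a), its level satisfies $t\le(\beta-\delta/2)\ln n$. Then (15) and Lemma 2(b) give $|B\triangle B_t|=O(N/\ln^2n)$. As $\max_jQ_j\le C\ln n$, Lemmas 6 and 2(b) yield
$$\ell(J)-\ell(J^\star)=N\{t+K/2+o(1)\},\qquad N\sim c_V\,p\,t^{-1/2}e^{-t}.$$
Solving for $t$ gives (3) with $c^\star=K/2+\ln c_V$.

**Step 2. The regression coefficients.**

Since $D=K(1+r+N)$, on the regression window (3) reads
$$\ell(J)=\ell(J^\star)+\frac DK\Big(\ln\frac pD+d_n\Big)+o(D_{\max}),$$
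where $d_n=O(\ln\ln n)$ does not depend on $D$. By Proposition 1, the values $x=D/D_{\max}$ are equally spaced and fill $[\rho,1]$. The empirical Gram matrix of $(1,x,x\ln x)$ is thus uniformly invertible, and the remainder changes the coefficients in this basis by $o(D_{\max})$.

Since $D\ln(p/D)=D_{\max}\{x\ln(p/D_{\max})-x\ln x\}$, we get $\hat\kappa_2=1/K+o(1)$ and $\hat\kappa_1=o(\ln n)$. The regression on $(1,x)$ similarly gives $K\hat\kappa=\ln(p/D_{\max})+O(\ln\ln n)$. This proves (i).

**Step 3. The selected models.**

Compared with $J^\star$, a proper subset of $J^\star$ loses $cn$ in log-likelihood and saves $O(\ln n)$ in either penalty, so it is never selected. By Lemmas 6 and 2(a), a model with $N\ge1$ irrelevant variables satisfies
$$\ell(J)-\ell(J^\star)\le N\{\ln(p/N)+C\ln\ln n\}.\tag{18}$$
Since $\ln(p/N)\ge L$, its logarithmic penalty exceeds that of $J^\star$ by at least $(2-o(1))N\ln(p/N)$. This proves (iii).

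Its linear penalty exceeds that of $J^\star$ by $2K\hat\kappa N=\{2(\beta-\alpha)+o(1)\}N\ln n$. By (18), it can be selected only if $N\le n^{2\alpha-\beta+o(1)}$, which is impossible when $2\alpha<\beta$.

When $2\alpha>\beta$, fix $0<\delta'<2\alpha-\beta$. The collection contains a model with $N_1=\lceil n^{2\alpha-\beta-\delta'}\rceil$ irrelevant variables. By (3), its criterion exceeds that of $J^\star$ by $(\delta'+o(1))N_1\ln n$. The selected model does at least as well, so (18) forces $N\ge c\delta'N_1$. As $\delta'$ is arbitrary, (ii) follows. □
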